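# Computational Limits of the Two-way Node Popularity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean matrix of a Two-way Node Popularity Model (TNPM) consists of rank-one blocks under two hidden partitions. We ask how strong the signal must be for this matrix to be estimated efficiently with small relative error. For $n\times n$ networks with $K$ communities on each side, real-valued popularities and Gaussian noise, we show that the critical signal-to-noise ratio per entry is, up to logarithmic factors,
$$\psi=\min\Big\{\frac{K^2}{n},\ \frac{K}{n^{3/4}},\ \sqrt{\frac Kn}\Big\},$$
in the following sense. Below $\psi$, every polynomial estimator of polylogarithmic degree fails on an explicit random TNPM with signed popularities. Above $\psi$, a polynomial-time estimator that knows $K$ and the noise level succeeds on every TNPM, with no balance, separation or positivity condition. The upper bound extends to independent sub-Gaussian links when $K\le n^{1/4}$ or $K\ge n^{1/2}$. Exhaustive search needs only the ratio $K/n$.

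## 1. Introduction

Nodes of the same community often differ in how strongly they connect to each of the other communities. Sengupta and Chen (2018) described this effect by the Popularity Adjusted Block Model (PABM). Noroozi et al. (2021) used its rank-one blocks to bound the error of least squares, and Dreveton et al. (2025) found its optimal clustering error. Jing et al. (2024) introduced the TNPM, which has separate row and column communities and sub-Gaussian links.

For an $n\times n$ TNPM with $K$ communities on each side, Theorem 2 of Jing et al. (2024) bounds the mean squared error per entry by a multiple of $\sigma^2K^2\log K/n$. A parameter count suggests $\sigma^2K/n$, which is the order obtained by Noroozi et al. (2021) for the PABM, up to a logarithm. Both results concern a minimizer over all partitions. They leave open how much improvement is available to an estimator that can be computed. The same matrices appear in numerical linear algebra as permuted Monarch matrices (Dao et al., 2022), for which Zheng et al. (2023) give a heuristic.

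Such questions are commonly studied through low-degree polynomials (Schramm and Wein, 2022). The closest lower bound is due to Luo and Gao (2024). For block-constant matrices with $k$ communities it has order $\min(k/n,1/k)$. A block-diagonal matrix with $K^2$ constant blocks is a TNPM, so their construction already points to the term $K^2/n$ for $K\le n^{1/4}$. It cannot give more than $n^{-1/2}$. Even et al. (2025) treat block-constant biclustering.

With many communities, spectral methods need not be optimal. This was shown for stochastic block models by Chin et al. (2025) and Carpentier et al. (2025). Carpentier and Verzelen (2026) found a related non-spectral threshold for Gaussian mixtures and attained it under their prior.

We determine the threshold for the TNPM at every $K$. Our contributions are the following.

- We prove a low-degree lower bound at $\psi$, both for estimating the mean matrix and for deciding whether two nodes share a community. It uses Gaussian noise and signed popularities.
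- We attain $\psi$ for estimation in polynomial time, up to logarithmic factors and uniformly over the model, given $K$ and the noise level. This includes $K\ge\sqrt n$, where the mean matrix can have full rank. Gaussian noise is needed only for $n^{1/4}<K<n^{1/2}$.

The resulting picture, up to logarithmic factors, has three regimes.

| Communities | Threshold $\psi$ | Ratio to exhaustive search |
|---|---|---|
| $K\le n^{1/4}$ | $K^2/n$ | $K$ |
| $n^{1/4}\le K\le n^{1/2}$ | $K/n^{3/4}$ | $n^{1/4}$ |
| $K\ge n^{1/2}$ | $\sqrt{K/n}$ | $\sqrt{n/K}$ |

Section 2 defines the model and the hard instance. Section 3 constructs the estimators, and Section 4 states the results. The proofs are in Appendices A and B.

## 2. Two-way Node Popularity Model

Let $2\le K\le n$. Denote by $\mathcal P_{n,K}$ the set of $n\times n$ matrices of the form
$$P_{ij}=\Lambda_{iz_j}\widetilde\Lambda_{jc_i},\qquad \boldsymbol c,\boldsymbol z\in[K]^n,\quad \Lambda,\widetilde\Lambda\in\mathbb R^{n\times K}.$$
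Equivalently, each block $P^{(k,l)}$ determined by $(\boldsymbol c,\boldsymbol z)$ has rank at most one. This property survives any refinement of the two partitions. The rows of one community span at most $K$ dimensions, and $\operatorname{rank}P\le K^2$.

We observe $A=P+W$, where $W$ has independent centered entries. The noise is *sub-Gaussian* if $\mathbb Ee^{tW_{ij}}\le e^{\sigma^2t^2/2}$ for all $i,j,t$. The entries may then have different distributions. The noise is *Gaussian* if every $W_{ij}$ is $N(0,\sigma^2)$. The signal-to-noise ratio is
$$\mathrm{SNR}=\frac{\|P\|_F^2}{\sigma^2n^2}.$$
We write $\psi$ for the quantity in the abstract, and note that $1/n\le\psi\le1$.

The *random sign TNPM* with amplitude $\lambda$ is
$$P_{ij}=\lambda\chi_{ij},\qquad \chi_{ij}=U_{iz_j}V_{jc_i}.\tag{1}$$
Here the labels are uniform on $[K]$, the entries of $U,V\in\{\pm1\}^{n\times K}$ are uniform signs, and all these variables are independent of each other and of $W$. Thus $\mathrm{SNR}=\lambda^2/\sigma^2$.

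We use $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, nuclear and entrywise maximum norms, and $\circ$ for the entrywise product. The letters $C,C_1,C_2$ denote absolute constants. Put $s=\lceil n/K\rceil\le2n/K$ and
$$\mathcal B=\{B\in\mathbb R^{n\times n}:\ B\succeq0,\ 0\le B_{ii'}\le1\}.$$
This set contains the co-membership matrix of every partition of $[n]$. Since $\operatorname{tr}B\le n$,
$$|\langle B,X\rangle|\le n\|X\|\qquad\text{for all }B\in\mathcal B.\tag{2}$$

## 3. Methodology

In this section $\sigma=1$, and $C_1,C_2$ are sufficiently large.

### 3.1 The Quartic Residual Method (QRM)

The first method looks for the smallest matrix whose residual resembles noise on the blocks of every pair of partitions. The formulation follows the Dantzig selector (Candès and Tao, 2007). We relax the search over partitions by flattening a tensor into a matrix, an idea familiar from Hopkins et al. (2015) and Barak and Moitra (2016).

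The input includes an orthogonal projection $\Pi$ and an integer $r$ with $\max(K,\operatorname{rank}\Pi)\le r\le n$. Put $\pi_i=\Pi_{ii}+r/n$. For a family $T=(T^{jj'})_{j,j'\in[n]}$ of symmetric $n\times n$ matrices, define
$$f_T(X)=\sum_{j,j'}(X_{\cdot j}\circ X_{\cdot j'})^\top T^{jj'}(X_{\cdot j}\circ X_{\cdot j'}).$$
Let $\widetilde T$ be the $n^2\times n^2$ matrix with entry $\sqrt{\pi_i\pi_{i'}}\,T^{jj'}_{ii'}$ in row $(i,i')$ and column $(j,j')$. Let $\mathcal T$ be the set of families that satisfy the following conditions for some $B\in\mathcal B$.

- **(T1)** $T^{jj'}=T^{j'j}\succeq0$, $\;T^{jj}=B$, and $\sum_{j'}T^{jj'}\preceq sB$ for all indices.
- **(T2)** $\pi^\top B\pi\le8r^2/K$ and $\|\widetilde T\|_*\le4nr/K$.
- **(T3)** The coefficient of $u^2$ in $f_T(X+uH)$ is a sum of squares of polynomials in $(X,H)$.

Condition (T3) is the sos-convexity of Helton and Nie (2010). Each $f_T$ is therefore a nonnegative convex quartic form, and
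$$\Phi(X)=\max_{T\in\mathcal T}f_T(X)^{1/4}$$
is a seminorm.

> **Algorithm 1 (QRM).** Input: $A,K,\Pi,r$.
>
> 1. Set $t=C_1(n^2r/K)^{1/4}\log n$.
> 2. Return $\widehat P=\arg\min\{\|X\|_F:\ \Phi(\Pi A-X)\le t\}$.

### 3.2 Two-Stage Gram Validation (TSGV)

QRM improves as $r$ decreases, so we next look for a projection of rank $O(K^2)$ that nearly preserves $P$. The singular vectors of $A$ do not suffice at the signal levels we consider. As in Heckel and Bölcskei (2015), we use the sizes of inner products between rows, but we never estimate the partition.

The first stage fits a Gram matrix that is accurate on the true diagonal blocks, although it may be inaccurate elsewhere. The second stage uses fresh data to find where the fit can be trusted.

> **Algorithm 2 (TSGV).** Input: $K$, $\varepsilon\in(0,1)$, and independent copies $A_0,\dots,A_8$ of $A$.
>
> 1. Set $\theta=6/\sqrt\varepsilon$, $\;\nu=C_2\theta\sqrt{n\log n}$, $\;\tau=\nu^2\sqrt n$ and $\mu=\varepsilon K/(\nu n^{3/4})$.
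> 2. Let $Q$ project onto the right singular vectors of $A_0$ with singular values at most $\theta\sqrt n$. Put $Y_a=A_{2a-1}QA_{2a}^\top$ for $a=1,\dots,4$.
> 3. *Fitting.* Let $\widehat\Gamma$ minimize $\operatorname{tr}G$ over $G\succeq0$, subject to $\|Y_1-G\|_\infty\le\nu$ and
> $$\langle B,(Y_1-G)\circ(Y_2-G)\rangle\le n\tau\quad\text{for all }B\in\mathcal B.$$
> If this is infeasible, return $\Pi=0$.
> 4. *Validation.* Put $\widehat E=(Y_3-\widehat\Gamma)\circ(Y_4-\widehat\Gamma)$. Let $(\widehat\Omega,\widehat B)$ maximize $\langle\Omega,\widehat\Gamma\rangle-\mu\langle B,\widehat E\rangle$ subject to
> $$B\in\mathcal B,\quad 0\preceq\Omega\preceq I,\quad \operatorname{tr}\Omega\le2K^2,\quad \sum_{i,i'}\Omega_{ii'}^2/B_{ii'}\le2K^2.$$
> Here $0/0=0$, and $x/0=\infty$ for $x>0$.
> 5. Return the orthogonal projection $\Pi$ onto the span of the columns of $A_0(I-Q)$ and the eigenvectors of $\widehat\Omega$ with eigenvalues at least $1/2$.

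Under Gaussian noise, independent copies can be made from one observation by the standard cloning device (see Brennan et al., 2018). Draw independent standard Gaussian matrices $G_0,\dots,G_9$ with average $\bar G$. The matrices $A+\sqrt{10}(G_a-\bar G)$ are independent, with mean $P$ and noise variance $10$. Rescaling them changes only constants.

All these programs are convex. In Step 3 this holds because $B$ has nonnegative entries. The sets $\mathcal B$ and $\mathcal T$ have semidefinite descriptions of polynomial size, so a most violated constraint can be found by semidefinite programming. The ellipsoid method then solves the programs to any prescribed accuracy in polynomial time (Grötschel et al., 1988). As usual, we ignore this numerical error.

The final estimator is defined as follows.

- If $K\le n^{1/4}$, take a best rank-$K^2$ approximation of $A$.
- If $n^{1/4}<K<n^{1/2}$, run TSGV on nine copies. Then run QRM on the tenth with $r=\min(n,5K^2)$.
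- If $K\ge n^{1/2}$, run QRM with $\Pi=I$ and $r=n$.

## 4. Lower Bounds and Consistency Results

### 4.1 Limits of Low-Degree Estimators

**Theorem 1.** *Consider the random sign TNPM (1) with Gaussian noise. Let $D\ge1$ be an integer, let $0<\eta\le1/4$, and suppose that*
$$\lambda^2\le\frac{\eta\,\sigma^2\psi}{(D+1)^{30}}.$$

*(a) If every entry of $\widehat P$ is a polynomial in $A$ of degree at most $D$, then*
$$\mathbb E\|\widehat P-P\|_F^2\ge(1-4\eta)\,n^2\lambda^2=(1-4\eta)\|P\|_F^2 .$$

*(b) Every polynomial $g$ of degree at most $D$ satisfies*
$$\mathbb E\big(g(A)-\mathbf 1\{c_1=c_2\}\big)^2\ge\frac1K\Big(1-\frac1K\Big)-\frac\eta n.$$

**Remark 1.** In both parts, the polynomial is barely better than a constant. Taking $\eta=1/8$ shows that the worst-case risk per entry of a degree-$D$ estimator is at least $\sigma^2\psi/\{16(D+1)^{30}\}$. Thus for $K\le n^{1/4}$, estimators of polylogarithmic degree can improve Theorem 2 of Jing et al. (2024) only by logarithmic factors.

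**Remark 2.** Theorem 1 is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof. The instance (1) is covered by Theorem 2 of Jing et al. (2024). It does not satisfy the positivity assumption A1 of their identifiability and clustering theorems, and we make no claim that $\psi$ is the threshold for positive popularities.

### 4.2 Consistency in Polynomial Time

**Theorem 2.** *Suppose that the noise is Gaussian, or that it is sub-Gaussian and $K\notin(n^{1/4},n^{1/2})$. There is a randomized polynomial-time estimator, with input $(A,K,\sigma,\varepsilon)$ and $0<\varepsilon<1$, such that for every $P\in\mathcal P_{n,K}$,*
$$\|\widehat P-P\|_F^2\le\varepsilon\|P\|_F^2+C\varepsilon^{-3/2}\sigma^2n^2\psi\log^2n$$
*with probability at least $1-Cn^{-2}$.*

**Remark 3.** Take $\varepsilon=1/\log n$. The relative error then tends to zero uniformly over all $P\in\mathcal P_{n,K}$ with $\mathrm{SNR}\ge\psi\log^5n$. This matches Theorem 1(a) up to logarithmic factors. What is matched is the threshold for consistency. For $K>n^{1/4}$, we do not know whether the term $\varepsilon\|P\|_F^2$ can be removed when the signal is much stronger.

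### 4.3 Consistency without Computational Constraints

For comparison we record a routine benchmark, whose order agrees with that of Noroozi et al. (2021).

**Proposition 3.** *Under sub-Gaussian noise, least squares over $\mathcal P_{n,K}$ satisfies*
$$\|\widehat P-P\|_F^2\le\varepsilon\|P\|_F^2+C\sigma^2nK/\varepsilon\qquad\text{for all }\varepsilon\in(0,1)$$
*with probability at least $1-e^{-n}$. Under (1) with Gaussian noise, every estimator satisfies*
$$\mathbb E\|\widehat P-P\|_F^2\ge\Big(1-\frac{2n\lambda^2}{K\sigma^2}\Big)\|P\|_F^2.$$

**Remark 4.** The unrestricted threshold is therefore $K/n$. The ratio of the two thresholds is $\min\{K,n^{1/4},\sqrt{n/K}\}$, which equals $n^{1/4}$ on the whole range $n^{1/4}\le K\le n^{1/2}$.

## Appendix A. Proof of the Lower Bound

Assume $\sigma=1$. We regard a pair $e=(i,j)$ as an edge between row vertex $i$ and column vertex $j$. For an edge set $S$, put $m(S)=\mathbb E\prod_{e\in S}\chi_e$. Vertex-disjoint edge sets involve independent variables, so $m$ is multiplicative over connected components.

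### A.1 Moments

**Lemma A.1.** *If $S$ is connected, with $d\ge1$ edges and $v$ vertices, then*
$$0\le m(S)\le d^d\,n^{-(v-1)/2}\,\psi^{-d/2}.$$

*Proof.* The labels partition the vertices of $S$ into row classes and column classes. Call this partition *admissible* if, for each row class and each column class, the edges of $S$ between them form a graph with all degrees even. Averaging over $U$ and $V$ shows that $m(S)$ is the probability that the partition is admissible.

We may assume that an admissible partition exists. All degrees in $S$ are then at least two, so $v\le d$ and there are at most $d^d$ partitions. A given partition with $q$ classes has probability at most $K^{q-v}$. It remains to prove, for each admissible partition, that
$$n^{v-1}\psi^dK^{2(q-v)}\le1.\tag{3}$$

Let $b$ be the number of pairs of classes joined by an edge. Since $S$ is connected, $q\le b+1$. Each such pair contains a cycle, which has at least four edges and at least two vertices in each of the two classes. These $b$ cycles are edge-disjoint. They are therefore independent in the cycle space of $S$, which has dimension $d-v+1$. Hence
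$$q-1\le d-v+1,\qquad q-1\le d/4,\qquad 2q\le v.\tag{4}$$

Write $K=n^\beta$, and let $\phi(\beta)$ be the base-$n$ logarithm of the left side of (3). This function is affine on each of $[0,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,1]$. At the four endpoints, $\log_n\psi$ equals $-1,-\frac12,-\frac14,0$. Thus
$$\phi(0)=v-1-d,\qquad \phi(\tfrac14)=\tfrac12(v+q-d-2),$$
$$\phi(\tfrac12)=q-1-\tfrac d4,\qquad \phi(1)=2q-v-1.$$
All four values are nonpositive, by (4) and $v\le d$. ∎

The three terms of $\psi$ correspond to three nearly extremal graphs. They are a long cycle, a ring of four-cycles glued at row vertices, and a complete bipartite graph with two row vertices.

### A.2 Cumulants

Let $H$ be a multiset of edges and let $x=\mathbf 1\{c_1=c_2\}$. Write $\kappa(H)$ for the joint cumulant of $(\chi_e)_{e\in H}$, and $\kappa_x(H)$ for the joint cumulant of $x$ and these variables.

A joint cumulant vanishes when its arguments split into two independent nonempty groups. Hence $\kappa(H)=0$ unless the support of $H$ is connected.

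Similarly, for nonempty $H$, we have $\kappa_x(H)=0$ unless the support is connected and contains rows 1 and 2. To see this, take a component that does not contain both rows. If it contains neither, its variables are independent of all the other arguments. Suppose it contains only row 1. Invariance under relabeling of the row communities makes its variables independent of $c_1$. Together with $c_1$, they are independent of $c_2$ and of the other components. So they are again independent of all the other arguments. The case of row 2 is symmetric.

**Lemma A.2.** *Let $H$ have $d$ edges, counted with multiplicity. Suppose that its support is connected, with $v$ vertices and at least two edges. Then*
$$\max\{|\kappa(H)|,|\kappa_x(H)|\}\le d^{6d}\,n^{-(v-1)/2}\,\psi^{-d/2}.$$

*Proof.* Introduce a variable $t_e$ for each edge of the support. With $S$ ranging over subsets of the support, put
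$$Z(t)=\sum_Sm(S)\prod_{e\in S}\tanh t_e.$$
Define $Z_x(t)$ in the same way using $m_x(S)=\mathbb E[x\prod_{e\in S}\chi_e]$. Averaging over the signs gives $0\le m_x(S)\le m(S)$.

Since $\chi_e=\pm1$, we have $\mathbb E\exp(\sum_e t_e\chi_e)=Z(t)\prod_e\cosh t_e$. The terms $\log\cosh t_e$ have no mixed coefficients. Thus $\kappa(H)/H!$ and $\kappa_x(H)/H!$ are the coefficients of $t^H$ in $\log Z$ and $Z_x/Z$, respectively.

Expand both functions in powers of $Z-1$. Each term is a product of hyperbolic tangents indexed by a sequence $S_1,\dots,S_p$ of nonempty sets, with a weight of absolute value at most $\prod_am(S_a)$. Each sequence occurs at most twice, according to whether the factor from $Z_x$ is indexed by the empty set.

A sequence contributes only if its union is the support of $H$ and $\sum_a|S_a|\le d$. There are at most $(2d+1)^d$ such sequences: list the edges, mark the end of each set, and pad with blanks. Also $|\tanh z|\le1$ for complex $|z|\le1/2$. By Cauchy's estimate, the coefficient of $t^H$ in any product of hyperbolic tangents is at most $2^d$ in absolute value.

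Split all the sets $S_a$ into connected components, with vertex counts $v_1,v_2,\dots$. Their union is connected, so $\sum_b(v_b-1)\ge v-1$. Lemma A.1 and $\psi\le1$ give
$$\prod_am(S_a)\le d^d\,n^{-(v-1)/2}\,\psi^{-d/2}.$$
Finally, $H!\le d^d$, and $2\cdot2^d(2d+1)^d\le d^{4d}$ for $d\ge2$. ∎

### A.3 Proof of Theorem 1

We use Theorem 2.2 of Schramm and Wein (2022); see also Proposition 2.1 of Even et al. (2025). Let $A=P+W$, where $W$ is standard Gaussian and independent of the bounded pair $(y,P)$, with $y$ scalar. Their result states that
$$\inf_{\deg g\le D}\mathbb E(g(A)-y)^2\ge\mathbb Ey^2-\sum_{|\alpha|\le D}\frac{\operatorname{cum}\big(y,(P_e)_{e\in\alpha}\big)^2}{\alpha!},\tag{5}$$
where $\alpha$ ranges over multisets of entries.

Put $h=D+1$ and fix $2\le d\le h$. Consider multisets of size $d$ whose support is connected, has $v$ vertices and contains two specified vertices. Necessarily $v\le d+1$, and their number is at most
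$$(2n)^{v-2}(v^2/4)^d\le(2n)^{v-2}h^{2d}.$$
By Lemma A.2, the sum of $\kappa(H)^2$, or of $\kappa_x(H)^2$, over those with at least two distinct edges is at most
$$\sum_{v=2}^{d+1}(2n)^{v-2}h^{14d}n^{-(v-1)}\psi^{-d}\le\frac1n\Big(\frac{h^{15}}\psi\Big)^d.\tag{6}$$

For (a), take $y=\chi_{11}$. The empty multiset contributes zero to (5). A multiset $\alpha$ of size $d-1$ has cumulant $\lambda^{d-1}\kappa(H)$, where $H=\alpha+\{(1,1)\}$. By (6) and $n\psi\ge1$, the multisets $H$ of size $d$ with at least two distinct edges contribute at most
$$h^{15d}(\lambda^2/\psi)^{d-1}\le\eta^{d-1}.$$
If $H$ consists of $d$ copies of $(1,1)$, then $|\kappa(H)|=|\tanh^{(d-1)}(0)|\le(2h)^{d-1}$. This also contributes at most $\eta^{d-1}$. The sum in (5) is therefore at most $2\sum_{d\ge2}\eta^{d-1}\le4\eta$. The same argument applies to every entry, which proves (a).

For (b), take $y=x$. The empty multiset contributes $K^{-2}$. By (6), the others contribute at most $n^{-1}\sum_{d\ge2}\eta^d\le\eta/n$. Since $\mathbb Ex^2=1/K$, part (b) follows. ∎

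## Appendix B. Proofs of the Upper Bounds

Assume $\sigma=1$ and write $F=\|P\|_F$. We use the Schur product theorem and three standard inequalities.

- **(I1)** Under sub-Gaussian noise, $\|W\|\le C\sqrt n$ with probability at least $1-2e^{-n/2}$. In the Gaussian case one may take $C=3$ (Vershynin, 2018).
- **(I2)** Let $X_a$ be independent positive semidefinite matrices of dimension $p$, with $\|X_a\|\le L$. For $u\ge2e\|\sum_a\mathbb EX_a\|$, we have $\mathbb P(\|\sum_aX_a\|\ge u)\le p\,2^{-u/L}$ (Tropp, 2012).
- **(I3)** Let $M_a$ be fixed $n\times n$ matrices with $\|\sum_aM_aM_a^\top\|\le w$ and $\|\sum_aM_a^\top M_a\|\le w$. For independent standard normals $g_a$, we have $\mathbb P(\|\sum_ag_aM_a\|\ge u)\le2n\,e^{-u^2/(2w)}$ (Tropp, 2012).

### B.1 Analysis of QRM

In this subsection $\Pi$ is fixed and the noise is sub-Gaussian.

**Lemma B.1.** *For every $P\in\mathcal P_{n,K}$ and every matrix $X$, we have $\langle X,P\rangle\le\sqrt{2K}\,F\,\Phi(X)$.*

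*Proof.* Split the column communities into at most $2K$ pieces of size at most $s$. Split each row community greedily into pieces of $\pi$-weight at most $4r/K$. Since $\pi_i\le2\le2r/K$, every piece except the last in each community has weight above $2r/K$. The total weight is at most $2r$, so there are at most $2K$ row pieces.

Let $B$ and $B'$ be the co-membership matrices of the row and column pieces. Put $T^{jj'}=B'_{jj'}B$. Condition (T1) is immediate. We have $\pi^\top B\pi\le(4r/K)(2r)$. The matrix $\widetilde T$ has rank one, so
$$\|\widetilde T\|_*=(\pi^\top B\pi)^{1/2}\|B'\|_F\le\sqrt{8r^2ns/K}\le4nr/K.$$
This proves (T2).

In terms of the refined blocks, $f_T(X)=\sum_{k,l}\|X^{(k,l)}X^{(k,l)\top}\|_F^2$. For a single block, the coefficient of $u^2$ in $\|(X+uH)(X+uH)^\top\|_F^2$ is
$$\|XH^\top+HX^\top\|_F^2+2\|X^\top H\|_F^2.$$
This proves (T3), so $T\in\mathcal T$.

There are at most $4K^2$ blocks, and $P$ has rank at most one on each. By Cauchy–Schwarz,
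$$\langle X,P\rangle\le\sum_{k,l}\|X^{(k,l)}\|\,\|P^{(k,l)}\|_F\le F\Big(4K^2\sum_{k,l}\|X^{(k,l)}\|^4\Big)^{1/4}\le\sqrt{2K}\,F\,f_T(X)^{1/4}.\qquad∎$$

**Lemma B.2.** *With probability at least $1-Cn^{-2}$, we have $\Phi(\Pi W)\le t$.*

*Proof.* Put $y_j=\Pi W_{\cdot j}$, $\;\Sigma_j=\mathbb Ey_jy_j^\top\preceq\Pi$ and $\xi_j=y_jy_j^\top-\Sigma_j$. Let $\ell=C\log n$, and let $\mathcal E_j$ be the event that $y_{ij}^2\le\ell\pi_i$ for all $i$. Each $y_{ij}$ has variance proxy $\Pi_{ii}$. Hence all the events $\mathcal E_j$ hold, and $\|W\|\le C\sqrt n$, with probability at least $1-Cn^{-3}$.

For any $T\in\mathcal T$,
$$f_T(\Pi W)=\sum_{j,j'}\langle T^{jj'},\,y_jy_j^\top\circ y_{j'}y_{j'}^\top\rangle.$$
The terms with $j=j'$ total at most $n\ell^2\pi^\top B\pi\le8\ell^2n^2r/K$. For $j\ne j'$, write
$$y_jy_j^\top\circ y_{j'}y_{j'}^\top=\xi_j\circ\xi_{j'}+y_jy_j^\top\circ\Sigma_{j'}+\Sigma_j\circ y_{j'}y_{j'}^\top-\Sigma_j\circ\Sigma_{j'}.$$
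The last term makes a nonpositive contribution. By (T1), the two middle terms contribute at most
$$2s\sum_j\langle B,y_jy_j^\top\circ\Pi\rangle\le2s\operatorname{tr}(B\circ\Pi)\,\|W\|^2\le Cn^2r/K.$$

For the first term, define $b_{jj'}\in\mathbb R^{n^2}$ by
$$b_{jj'}(i,i')=\frac{\xi_j(i,i')\,\xi_{j'}(i,i')}{\sqrt{\pi_i\pi_{i'}}}.$$
Let $M$ have columns $b_{jj'}$ for $j\ne j'$, and zero columns for $j=j'$. The first term contributes $\langle\widetilde T,M\rangle\le(4nr/K)\|M\|$. It now suffices to show that $\|M\|^2\le C\ell^7n^2$ with probability at least $1-Cn^{-2}$.

From here on, view $\xi_j$ as a vector in $\mathbb R^{n^2}$. The entries of $W$ are independent and have bounded fourth moments. So $\operatorname{Var}(y_j^\top Hy_j)\le C\|\Pi H\Pi\|_F^2$ for every $H$, and therefore
$$\mathbb E\,\xi_j\xi_j^\top\preceq CI.\tag{7}$$
Let $D_j$ be the diagonal matrix with entries $\xi_j(i,i')/\sqrt{\pi_i\pi_{i'}}$. Then $b_{jj'}=D_j\xi_{j'}=D_{j'}\xi_j$. On $\mathcal E_j$, we have $\|D_j\|\le2\ell$ and $\|\xi_j\|_2\le4\ell n$.

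Fix $J\subset[n]$ and put $S=\sum_{j\in J}\xi_j\xi_j^\top$. Apply (I2) to the summands multiplied by $\mathbf 1_{\mathcal E_j}$. Together with (7), this gives $\|S\|\le C\ell^3n^2$ with probability at least $1-Cn^{-3}$.

Condition on columns in $J$ for which this bound and the events $\mathcal E_j$ hold. For $j'\notin J$, the matrices
$$X_{j'}=\mathbf 1_{\mathcal E_{j'}}\sum_{j\in J}b_{jj'}b_{jj'}^\top=\mathbf 1_{\mathcal E_{j'}}D_{j'}SD_{j'}$$
are independent and have norm at most $C\ell^5n^2$. The other expression for $b_{jj'}$ gives
$$\mathbb EX_{j'}\preceq\sum_{j\in J}D_j\,\mathbb E[\xi_{j'}\xi_{j'}^\top]\,D_j\preceq Cn\ell^2I.$$
By (I2), with probability at least $1-Cn^{-3}$,
$$\Big\|\sum_{j\in J,\ j'\notin J}b_{jj'}b_{jj'}^\top\Big\|\le C\ell^6n^2.$$

Apply this to the $\lceil\log_2n\rceil$ sets $J$ defined by the binary digits of $j-1$. Every pair $j\ne j'$ is separated by one of these sets. All summands are positive semidefinite, so $\|MM^\top\|\le C\ell^7n^2$. ∎

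**Lemma B.3.** *Put $\delta=\|(I-\Pi)P\|_F$. With probability at least $1-Cn^{-2}$, QRM satisfies, for all $\varepsilon>0$,*
$$\|\widehat P-P\|_F^2\le\varepsilon F^2+C\varepsilon^{-1}n\sqrt{rK}\,\log^2n+10\delta^2.$$

*Proof.* On the event of Lemma B.2, the matrix $\Pi P$ is feasible. Put $H=\Pi P-\widehat P$. Then $\Phi(H)\le2t$ and $\|\Pi P-H\|_F\le\|\Pi P\|_F$. By Lemma B.1,
$$\|H\|_F^2\le2\langle H,\Pi P\rangle\le4t\sqrt{2K}\,F+2\delta\|H\|_F.$$
Thus $\|H\|_F^2\le8t\sqrt{2K}F+4\delta^2$, and
$$\|\widehat P-P\|_F^2\le16t\sqrt{2K}\,F+10\delta^2\le\varepsilon F^2+128Kt^2/\varepsilon+10\delta^2.$$
Finally, $Kt^2=C_1^2\,n\sqrt{rK}\log^2n$. ∎

### B.2 Analysis of TSGV

Here the noise is Gaussian. Write $A_a=P+W_a$, and condition on a value of $A_0$ with $\|W_0\|\le3\sqrt n$. Define
$$R=PQ,\qquad\Gamma=RR^\top,\qquad N_a=Y_a-\Gamma.$$
Then $\|R\|\le(\theta+3)\sqrt n$ and $\operatorname{tr}\Gamma\le F^2$, and $N_1,\dots,N_4$ are independent. Let $\rho(\Delta)$ be the largest Euclidean norm of a row or column of $\Delta$.

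**Lemma B.4.** *For each fixed matrix $\Delta$ and each $a$, we have $\|\Delta\circ N_a\|\le\nu\rho(\Delta)$ with probability at least $1-Cn^{-10}$.*

*Proof.* For a fixed matrix $X$ and a standard Gaussian matrix $W$,
$$\Delta\circ(XW^\top)=\sum_{i,j}W_{ij}\,(\Delta_{\cdot i}\circ X_{\cdot j})\,e_i^\top.$$
The two variance matrices in (I3) are $(\Delta\Delta^\top)\circ(XX^\top)$ and the diagonal matrix with entries $\sum_{i'}\Delta_{i'i}^2\|X_{i'\cdot}\|_2^2$. Both have norm at most $\|X\|^2\rho(\Delta)^2$. So with probability at least $1-n^{-10}$,
$$\|\Delta\circ(XW^\top)\|\le C\sqrt{\log n}\,\|X\|\,\rho(\Delta).$$

Now $N_a=W_{2a-1}R^\top+(A_{2a-1}Q)W_{2a}^\top$. Apply the bound to the transpose of the first term. Apply it to the second term conditionally on $A_{2a-1}$, noting that $\|A_{2a-1}Q\|\le2\theta\sqrt n$ on the event in (I1). ∎

**Lemma B.5.** *If $K\le\sqrt n$, then with probability at least $1-Cn^{-2}$ the output of TSGV has rank at most $5K^2$ and satisfies*
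$$\|(I-\Pi)P\|_F^2\le C\varepsilon F^2+C\varepsilon^{-3/2}Kn^{5/4}\sqrt{\log n}.$$

*Proof.* Split the true row communities into at most $2K$ pieces of size at most $s$, with co-membership matrix $B_*$. Let $\Omega_*$ be block diagonal, with each block projecting onto the column space of $P$ restricted to that piece. Each block has rank at most $K$. Hence $(\Omega_*,B_*)$ is feasible in Step 4, and $\langle\Omega_*,\Gamma\rangle=\operatorname{tr}\Gamma$.

Apply Lemma B.4 to the matrices with a single nonzero entry and to $B_*$. Apply it also, conditionally, with $\Delta=N_1$ and $\Delta=N_3$. With probability at least $1-Cn^{-8}$,
$$\|N_a\|_\infty\le\nu,\qquad\|B_*\circ N_a\|\le\nu\sqrt s,\qquad\|N_1\circ N_2\|\le\tau,\qquad\|N_3\circ N_4\|\le\tau.$$

*Fitting.* By (2), $\Gamma$ is feasible in Step 3. So $\Delta=\widehat\Gamma-\Gamma$ satisfies $\|\Delta\|_\infty\le2\nu$ and $\|\Delta\|_*\le\operatorname{tr}\widehat\Gamma+\operatorname{tr}\Gamma\le2F^2$. Expand the constraint on $\widehat\Gamma$ at $B=B_*$. This gives
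$$\begin{aligned}\langle B_*,\Delta\circ\Delta\rangle&\le n\tau-\langle B_*,N_1\circ N_2\rangle+\langle B_*\circ(N_1+N_2),\Delta\rangle\\&\le2n\tau+4\nu\sqrt s\,F^2.\end{aligned}\tag{8}$$

*Validation.* The matrix $\Delta$ is independent of $N_3$ and $N_4$, and $\rho(\Delta)\le2\nu\sqrt n$. By Lemma B.4, outside a further event of probability $Cn^{-10}$,
$$\|\widehat E-\Delta\circ\Delta\|=\|N_3\circ N_4-\Delta\circ(N_3+N_4)\|\le5\tau.$$
Every feasible pair $(\Omega,B)$ also satisfies
$$|\langle\Omega,\Delta\rangle|\le\mu\langle B,\Delta\circ\Delta\rangle+\frac1{4\mu}\sum_{i,i'}\frac{\Omega_{ii'}^2}{B_{ii'}}\le\mu\langle B,\Delta\circ\Delta\rangle+\frac{K^2}{2\mu}.$$
Put $\omega=K^2/(2\mu)+5\mu n\tau$. By (2), the objective at any feasible pair lies between
$$\langle\Omega,\Gamma\rangle-2\mu\langle B,\Delta\circ\Delta\rangle-\omega\qquad\text{and}\qquad\langle\Omega,\Gamma\rangle+\omega.$$
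Compare the maximizer with $(\Omega_*,B_*)$ and use (8):
$$\langle I-\widehat\Omega,\Gamma\rangle\le8\mu\nu\sqrt s\,F^2+K^2/\mu+14\mu n\tau.$$
Since $K\le\sqrt n$, we have $\mu\nu\sqrt s\le\sqrt2\,\varepsilon$. Moreover $K^2/\mu=K\nu n^{3/4}/\varepsilon$ and $\mu n\tau=\varepsilon K\nu n^{3/4}$. Therefore
$$\langle I-\widehat\Omega,\Gamma\rangle\le C\varepsilon F^2+C\varepsilon^{-3/2}Kn^{5/4}\sqrt{\log n}.\tag{9}$$

*Rounding.* At most $4K^2$ eigenvalues of $\widehat\Omega$ reach $1/2$, and $I-\Pi\preceq2(I-\widehat\Omega)$. Hence $\|(I-\Pi)PQ\|_F^2$ is at most twice the bound in (9).

Let $k_0=\operatorname{rank}(I-Q)$. By Weyl's inequality, $P$ has at least $k_0$ singular values above $(\theta-3)\sqrt n\ge\theta\sqrt n/2$. So $k_0\le K^2$ and $k_0\le4F^2/(\theta^2n)$. The first inequality gives $\operatorname{rank}\Pi\le5K^2$. Since $(I-\Pi)A_0(I-Q)=0$, the second gives
$$\|(I-\Pi)P(I-Q)\|_F^2\le\|W_0(I-Q)\|_F^2\le9nk_0\le\varepsilon F^2.$$
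Adding the two orthogonal parts completes the proof. ∎

### B.3 Proof of Theorem 2

Suppose first that $K\le n^{1/4}$. Then $\widehat P-P$ has rank at most $2K^2$ and operator norm at most $2\|W\|$. By (I1), its squared Frobenius norm is at most $CK^2n=Cn^2\psi$.

If $K\ge n^{1/2}$, apply Lemma B.3 with $\delta=0$ and $r=n$. Here $n\sqrt{rK}=n^2\psi$.

In the remaining range, $\Pi$ is independent of the tenth copy, so Lemma B.3 applies conditionally on $\Pi$. We have
$$n\sqrt{rK}\le\sqrt5\,nK^{3/2}\le\sqrt5\,Kn^{5/4}=\sqrt5\,n^2\psi,$$
and Lemma B.5 bounds $\delta^2$. Running TSGV with $\varepsilon$ divided by a large absolute constant gives the stated inequality. ∎

### B.4 Proof of Proposition 3

Let
$$w=\sup_{0\ne X\in\mathcal P_{n,K}}\frac{|\langle W,X\rangle|}{\|X\|_F}=\max_{\boldsymbol c,\boldsymbol z}\Big(\sum_{k,l}\|W^{(k,l)}\|^2\Big)^{1/2}.$$
Take $1/4$-nets for the two singular vectors of each block, and a $1/2$-net for the unit vector of block weights. Then $w$ is at most four times the maximum of at most $K^{2n}9^{2nK}5^{K^2}$ variables with variance proxy one. Thus $w\le C\sqrt{nK}$ with probability at least $1-e^{-n}$.

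The least squares error $\Delta$ satisfies $\|\Delta\|_F^2\le2\langle W,\Delta\rangle\le2w(\|\Delta\|_F+2F)$. Hence $\|\Delta\|_F^2\le4w^2+8wF$, which gives the upper bound.

For the lower bound, reveal $\boldsymbol c$, $\boldsymbol z$ and $V$. A sufficient statistic for $U_{iz_j}$ is then $\sqrt\gamma\,U_{iz_j}+g$, where $g$ is standard normal and $\gamma=\lambda^2|\{j':z_{j'}=z_j\}|$. The Bayes risk for this sign is $1-\mathbb E_g\tanh(\gamma+\sqrt\gamma\,g)$. This is at least $1-\gamma$, because $\tanh$ is odd and 1-Lipschitz. Finally, $\mathbb E\gamma\le2n\lambda^2/K$. ∎
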